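# Minimax Estimation of the Optimal Treatment Value with Heavy-Tailed Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

With binary treatments and outcomes, $n$ independent observations, $d$ covariate cells and overlap floor $\epsilon$, the minimax squared-error risk for the optimal treatment value is known to have order $\min\{1,\rho\}$, where $\rho=d/[n\epsilon\log(ed)]$. We determine how far this rate extends to unbounded outcomes. Suppose that, in each arm, the within-cell $L^p$ norm of the outcome has $L^q$ norm at most one across cells, where $1<p\le2$ and $p\le q\le\infty$ are known. The minimax risk then has order
$$
\min\{1,\ \rho+\rho^{2-2/p}\kappa^{2-4/p}\},\qquad \kappa=\min\{q,\log(ed)\},
$$
with constants depending only on $p$. The binary rate therefore holds under a bound on the marginal second moment of each potential outcome, and fails under any lower marginal moment. Under a uniform conditional moment bound of order $p<2$, it holds exactly when $n\epsilon=O(d\log(ed))$. The lower bound uses moment-matched priors with controlled higher moments. The attaining estimator continues an estimable bounded analytic function by a contour shift.

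## 1 Introduction

The optimal treatment value averages, over covariate cells, the larger of two conditional outcome means. The source paper [S] proves that its minimax squared-error risk for binary outcomes has order $\min\{1,\rho\}$, where
$$
L=\log(ed),\qquad \rho=\frac{d}{n\epsilon L}.
$$
The factor $L$ comes from estimating polynomials of logarithmic degree in the probabilities of four atoms per cell. Costs, revenues and lengths of stay are not finitely supported, and their distributions may have infinite variance. We ask under which moment conditions the same rate is possible, and what replaces it otherwise.

Two exponents enter the answer. The first, $p\in(1,2]$, is the order of the outcome moment within a cell. The second, $q\in[p,\infty]$, limits how unevenly that moment is spread over cells. The case $q=p$ is a marginal moment bound, and $q=\infty$ is a uniform conditional bound. Theorem 1 shows that the minimax root-mean-square error has order
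$$
r=\min\{1,\ \rho^{1/2}+\rho^{1-1/p}\kappa^{1-2/p}\},\qquad \kappa=\min\{q,L\}. \tag{1}
$$
The constants depend only on $p$. For $\rho\le1$, the principal cases are as follows.

| Moment condition | Root-mean-square error | The binary rate holds |
|---|---|---|
| $p=2$, any $q\ge2$ | $\rho^{1/2}$ | always |
| $p<2$, marginal | $\rho^{1-1/p}$ | only for $\rho$ bounded away from zero |
| $p<2$, uniform conditional | $\rho^{1/2}+\{d/(n\epsilon)\}^{1-1/p}L^{-1/p}$ | exactly for $n\epsilon=O(dL)$ |

In the last row, a conditional moment of any fixed order above one is as good as a binary outcome until the error reaches order $1/L$. For smaller errors, estimating the value needs fewer observations than estimating the individual cell means by a factor of order $L^{1/(p-1)}$. This exceeds the single logarithm familiar from large-alphabet estimation. For example, the saving is $L^2$ when $p=3/2$.

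Sections 2 and 3 describe earlier work and the model. Section 4 states the rates, Section 5 gives the estimator, and Section 6 discusses the result. The appendices contain all proofs.

## 2 Related work

The closest result is [S, Theorem 1], which extends the fixed-overlap rate of Archive [2026] to shrinking overlap. Both concern binary outcomes. We use one statement from [S] without proof, its Theorem 5: for binary outcomes, the minimax squared-error risk is at least $c\min\{1,\rho\}$ for all $n\ge1$, $d\ge2$ and $0<\epsilon\le1/2$, with $c>0$ universal.

Our lower bound adapts three ideas from [S]: a modulated Jackson kernel, completion of two measures by a common atom, and a family of laws with one informative intensity per cell. The priors in [S] are constrained through their mean. Here we control a growing number of higher moments and obtain the correct dependence on that number.

Polynomial and trigonometric methods for nonsmooth functionals go back to Lepski, Nemirovski and Spokoiny [1999] and Cai and Low [2011] in Gaussian models. Wu and Yang [2016] and Jiao, Han and Weissman [2018] treat discrete distributions. The latter describe the improvement over plug-in estimation as a logarithmic enlargement of the sample. For optimal values, Kong, Valiant and Brunskill [2020] study linear contextual bandits. Koch et al. [2026, Theorem 2] obtain a logarithmic rate in a weak-signal experiment with known standard errors.

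For one mean with a bounded $p$th moment, the error exponent $1-1/p$ is known [Bubeck, Cesa-Bianchi and Lugosi, 2013; Devroye et al., 2016]. Comminges et al. [2021] estimate the Euclidean norm of a sparse vector under polynomially tailed noise of finite variance. We know of no earlier minimax characterization for the many-cell optimal value with infinite-variance outcomes.

Several components of our estimator have antecedents:

- The unimodular factors in (2) were suggested by the phases in the quantum mean estimator of Kothari and O'Donnell [2023].
- Polyanskiy and Wu [2019] use bounded analytic functions to study extrapolation from count data.
- Our estimates of arm sizes use deconvolution kernels [Stefanski and Carroll, 1990] and higher-order analogues of the count weights of Wu and Yang [2019].
- Products of independent estimates are a standard way to estimate Taylor terms; see Koltchinskii and Li [2023].

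## 3 Observational model and causal interpretation

Constants $c,C$ are positive and universal, while $c_p,C_p$ may depend on $p$. Their values can change between occurrences. We write $\mathrm i=\sqrt{-1}$.

### 3.1 Observed experiment and loss

**Assumption 1 (Sampling).** The records $(X_i,A_i,Y_i)$, $i\le n$, are independent with common law $P$ on $[d]\times\{0,1\}\times\mathbb R$, where $[d]$ is a set of $d$ cells.

Write $w_x=P(X=x)$. All sums and maxima over cells omit those with $w_x=0$.

**Assumption 2 (Overlap).** In every occupied cell, $P(A=a\mid X=x)\ge\epsilon$ for $a=0,1$.

Define
$$
\mu_{ax}=E[Y\mid X=x,A=a],\qquad \sigma_{ax}=\bigl(E[|Y|^p\mid X=x,A=a]\bigr)^{1/p}.
$$

**Assumption 3 (Moments).** For $a=0,1$, $\sum_xw_x\sigma_{ax}^q\le1$ if $q<\infty$, and $\max_x\sigma_{ax}\le1$ if $q=\infty$.

**Definition 1 (Value and risk).** Let $\mathcal D^{p,q}_{d,\epsilon}$ be the class of laws satisfying Assumptions 2 and 3. Set
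$$
\Psi(P)=\sum_xw_x\max_a\mu_{ax},\qquad
\mathfrak R^{p,q}_{n,d,\epsilon}=\inf_{\widehat V}\sup_{P\in\mathcal D^{p,q}_{d,\epsilon}}E_P\{\widehat V-\Psi(P)\}^2,
$$
where $\widehat V$ ranges over measurable functions of the sample.

Cell masses, propensities and outcome distributions are unknown. Every such class contains the binary-outcome class of [S], and $|\Psi|\le2$ throughout it.

### 3.2 Causal interpretation

Suppose that $Y=Y(A)$ and that each $Y(a)$ is independent of $A$ given $X$. Then $Y(a)$ given $X=x$ has the law of $Y$ given $X=x,A=a$. Hence $\Psi$ is the mean outcome under the best covariate-based rule, and Assumption 3 with $q=p$ says $E|Y(a)|^p\le1$. Every observed law admits this interpretation: draw the missing potential outcome independently from its cell-specific distribution.

## 4 Minimax rates and consistency

**Theorem 1 (Risk under moment conditions).** Fix $1<p\le2$. There are constants $0<c_p\le C_p<\infty$ such that, for every choice of

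- **(Sample and alphabet.)** integers $n\ge1$ and $d\ge2$,
- **(Overlap.)** $0<\epsilon\le1/2$,
- **(Across-cell exponent.)** $p\le q\le\infty$,

the quantity $r$ in (1) satisfies
$$
c_p\,r^2\le\mathfrak R^{p,q}_{n,d,\epsilon}\le C_p\,r^2 .
$$

**Corollary 1 (Range of the binary rate and sample size).** Fix $1<p\le2$, and allow $n,d,\epsilon,q$ to vary as in Theorem 1.

1. Along any sequence, the risk tends to zero if and only if $\rho\to0$.
2. If $p=2$, the risk has order $\min\{1,\rho\}$. If $p<2$, it has this order along a sequence if and only if $n\epsilon=O(d\kappa^2/L)$.
3. There is $\eta_p>0$ such that, for $0<\eta\le\eta_p$, the least $n$ giving risk at most $\eta^2$ is, up to constants depending only on $p$,
$$
\frac{d}{\epsilon\eta^2L}\left(1+\frac1{\eta\kappa}\right)^{(2-p)/(p-1)}.
$$

Thus the consistency threshold of [S] holds for every $p\in(1,2]$. Heavy tails raise the order of the required sample size only when the desired error falls below $1/\kappa$.

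## 5 An attaining estimator

It suffices to estimate $\Lambda(Y)=\sum_xw_x|\mu_{1x}-\mu_{0x}|$, because
$$
\Psi=\tfrac12\Lambda(Y)+\tfrac12\sum_{a=0}^1\bigl[\Lambda(Y_+1\{A=a\})-\Lambda(Y_-1\{A=a\})\bigr],
$$
and all five outcomes satisfy Assumption 3. We estimate absolute values through the identity
$$
|y|=\frac2\pi\int_0^\infty\frac{1-\cos\omega y}{\omega^2}\,d\omega .
$$

Fix an even probability density $\psi$ whose Fourier transform $\widehat\psi$ is smooth and supported in $[-1,1]$. The normalized square of the transform of a small even bump is an example. The density $\psi$ is a Schwartz function and extends to an entire function.

For $\ell\ge1$ and a finite real list $\mathbf u=(u_1,\dots,u_N)$, put
$$
\mathsf B(\mathbf u)=\int_{\operatorname{Im}z=1/2}\ \prod_{h=1}^N\left(1+\frac{\mathrm iu_h}{1-zu_h}\right)\ell\,\psi(\ell z-\mathrm i)\,dz. \tag{2}
$$
Let $\mathsf k$ be the real even function with Fourier transform $\widehat\psi(t/\sqrt\ell)e^{t^2/2}$, and let $R(u)=2\ell/(1+\ell u^2)$. The count weights $\mathsf a_j$ are constructed in Lemma 2.

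**Algorithm 1 (Characteristic-function estimator).** If $\rho>1$ or $n<20$, return zero. Otherwise set $\ell=\max\{1,\gamma_pL\}$, for a constant $\gamma_p\in(0,1]$ fixed in Appendix D. Let $k$ be the largest of $1,2,4,\dots$ not exceeding $\max\{1,\min(q/8,\ell,\rho^{-1/2})\}$, and put
$$
\tau=(\rho k^2)^{-1/p}\ge1,\qquad \beta=\tau^{1-p},\qquad n'=n/100.
$$
Let $\mathcal J=\{1,2,4,\dots,k\}$ if $q\ge8$, and let $\mathcal J$ be empty otherwise. Define
$$
b_j=\lceil j\tau^p/\ell\rceil,\qquad \Omega_j=\max\{j,1\}/(6\beta),
$$
and write $Y'=Y1\{|Y|\le\tau\}$ and $Y''=Y-Y'$. The following steps estimate $\Lambda$ from $\lfloor n/5\rfloor$ records.

1. **Refine the cells.** Use $n_1=\min\{d,\lfloor n/20\rfloor\}$ records as a pilot. Divide a cell seen $N$ times into $N+1$ subcells by giving later records independent uniform labels. From now on, "cell" means subcell.

2. **Form four samples.** From the remaining records take disjoint samples I–IV with independent $\operatorname{Pois}(n')$ sizes. Estimate $\Lambda$ by zero if too few records remain. Let $\widehat w_x$ be the count of cell $x$ in sample I, divided by $n'$.

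3. **Treat the moderate outcomes.** Fix a cell. If arm $a$ has $N$ records in sample II, draw $U_a\ge0$ with $U_a^2\sim\chi^2_{2N+1}$. Let $\mathbf Y'_a$ list the values of $Y'$ for that arm in sample III. Set
$$
\widehat G_a(\omega)=\int\mathsf B\bigl(\omega R(U_a-t)\mathbf Y'_a\bigr)\mathsf k(t)\,dt,\qquad \widehat G=\widehat G_1\overline{\widehat G_0}.
$$

4. **Treat the large outcomes.** Let $N_0,N_1$ be the cell's arm counts in sample IV. For $j\in\mathcal J$, set
$$
\widehat S_j=\begin{cases}\mathsf a_j(N_0)\,\mathsf a_j(N_1),&b_j=1,\\ 1\{\min(N_0,N_1)\ge jb_j\},&b_j\ge2.\end{cases}
$$
Let $D_{j,h}$ be the treated-minus-control difference between the averages of $Y''$ over the $h$th block of $b_j$ records in each arm. Put $\widehat H_0=1$ and
$$
\widehat H_j(\omega)=\sum_{h=0}^j\frac{(\mathrm i\omega)^h}{h!}D_{j,1}\cdots D_{j,h}.
$$

5. **Combine.** Define
$$
\widehat g_j=\frac2\pi\int_0^{\Omega_j}\frac{1-\operatorname{Re}\{\widehat G(\omega)\widehat H_j(\omega)\}}{\omega^2}\,d\omega,\qquad
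\widehat T_x=\widehat g_0+\sum_{j\in\mathcal J}\widehat S_j\bigl(\widehat g_j-\widehat g_{\lfloor j/2\rfloor}\bigr).
$$
A summand is zero when $\widehat S_j=0$. Otherwise all the blocks it needs are observed. Estimate $\Lambda$ by the projection of $\sum_x\widehat w_x\widehat T_x$ onto $[0,2]$.

Apply these steps to the five outcomes above to estimate $\Psi$. Repeat independently on five disjoint groups of records and take the median. Let $\widehat V$ be its conditional expectation given the data.

**Theorem 2 (Upper bound).** For each $1<p\le2$, the constant $\gamma_p$ can be chosen so that
$$
E_P(\widehat V-\Psi)^2\le C_pr^2
$$
for all parameters in Theorem 1 and all $P\in\mathcal D^{p,q}_{d,\epsilon}$.

## 6 Discussion and open questions

The estimator explains the form of (1). Outcomes below $\tau$ have second moment of order at most $\tau^{2-p}$ and contribute error $(\rho\tau^{2-p})^{1/2}$. Discarding larger outcomes costs $\tau^{1-p}$. Balancing these terms gives $\rho^{1-1/p}$, which is optimal for bounded $q$.

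A correction of degree $k$ divides the second term by $k$. Its remainder involves a power of $\sigma_{ax}$ proportional to $k$, which requires $k\lesssim q$. Its fluctuations require $k\lesssim L$. These two limits produce $\kappa$, and the lower bound shows that the resulting error cannot be improved.

### 6.1 Limitations and future work

The estimator uses $p,q,\epsilon$ and the normalization of the moments. We do not address adaptation to them or the numerical cost of the integrals.

The constants are not uniform as $p\downarrow1$. At $p=1$, the two-point example in Appendix D rules out uniform consistency. The transition when $p-1$ shrinks with $d$ remains open.

# Appendices

## A Ingredients of the upper bound

### A.1 A contour estimate

For a Poisson sum, the empirical characteristic function has bias controlled by the variance of the sum. The first lemma divides that bound by $\ell$, at the price of a statistic of size $e^{C\ell}$.

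**Lemma 1.** For every $\ell\ge1$ and every finite real list $\mathbf u$,
$$
\bigl|\mathsf B(\mathbf u)-e^{\mathrm i\sum u_h}\bigr|\le e^{C\ell}\min\Bigl\{1,\sum u_h^2\Bigr\}. \tag{3}
$$
If $\mathbf u$ is a Poisson process whose intensity $\theta$ has finite mass and second moment, then
$$
|E\mathsf B(\mathbf u)|\le1,\qquad \Bigl|E\mathsf B(\mathbf u)-e^{\mathrm i\int u\,d\theta}\Bigr|\le\frac C\ell\int u^2\,d\theta. \tag{4}
$$

*Proof.* Four integrations by parts in the Fourier inversion formula give
$$
|\psi(s+\mathrm iy)|\le Ce^{2|y|}(1+|s|)^{-4}.
$$
This decay justifies the contour shifts below. In particular, $\ell\psi(\ell z-\mathrm i)$ integrates to one on every horizontal line.

For $\operatorname{Im}z>0$ and real $u$, we have $|1-zu|\ge\operatorname{Im}z/|z|$. Therefore
$$
\left|\frac{\mathrm iu}{1-zu}-\mathrm iu\right|\le\frac{|z|^2u^2}{\operatorname{Im}z},
\qquad
\operatorname{Re}\frac{\mathrm iu}{1-zu}=-\frac{u^2\operatorname{Im}z}{|1-zu|^2}\le0. \tag{5}
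$$

On $\operatorname{Im}z=1/2$, each factor in (2) equals $(1-\bar zu)/(1-zu)$ and has modulus one. By (5), it differs from $e^{\mathrm iu}$ by at most $(2|z|^2+1/2)u^2$. The product thus differs from $e^{\mathrm i\sum u_h}$ by at most $C(1+|z|^2)\min\{1,\sum u_h^2\}$. Integration proves (3).

The expectation of the product is
$$
F(z)=\exp\int\frac{\mathrm iu}{1-zu}\,d\theta(u).
$$
This function is analytic in the upper half-plane, and $|F|\le1$ by (5). Moving the contour to $\operatorname{Im}z=1/\ell$ gives
$$
E\mathsf B(\mathbf u)=\int_{\mathbb R}F\bigl((s+\mathrm i)/\ell\bigr)\psi(s)\,ds .
$$
Since $\psi$ is a probability density, $|E\mathsf B|\le1$. The exponential is 1-Lipschitz on the closed left half-plane, so (5) also gives
$$
\Bigl|F\bigl((s+\mathrm i)/\ell\bigr)-e^{\mathrm i\int u\,d\theta}\Bigr|\le\frac{1+s^2}{\ell}\int u^2\,d\theta .
$$
Integration proves (4). ∎

### A.2 Unknown arm sizes

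**Lemma 2.** Let $\ell\ge1$, $m>0$ and $N\sim\operatorname{Pois}(m)$. Given $N$, let $U\ge0$ satisfy $U^2\sim\chi^2_{2N+1}$. Let $W$ have density $\psi$.

(a) $U$ has the law of $|\sqrt{2m}+Z|$, with $Z$ standard normal. We have $\int\mathsf k=1$ and $\int(1+|t|)^4|\mathsf k(t)|\,dt\le e^{C\ell}$. For bounded, even, measurable $f$,
$$
E\int f(U-t)\mathsf k(t)\,dt=Ef(\sqrt{2m}+W/\sqrt\ell).
$$

(b) For real $\xi$, the number $R_\xi=R(\sqrt{2m}+\xi/\sqrt\ell)$ satisfies
$$
\sqrt{m/\ell}\,R_\xi+|mR_\xi-1|\le\frac{C(1+\xi^2)^2}{\sqrt{1+m\ell}}.
$$

(c) For each integer $j\ge1$ there is a function $\mathsf a_j$, not depending on $m$, with $|\mathsf a_j|\le e^{C\ell}$, $\mathsf a_j(N)=0$ for $N<j$, and
$$
0\le1-E\mathsf a_j(N)\le\min\{1,j^2/(m\ell)\}.
$$

*Proof.* (a) The first assertion is the Poisson-mixture representation of a noncentral chi-square variable with one degree of freedom. The transform of $\mathsf k$ equals one at zero. Six integrations by parts give $|\mathsf k(t)|\le e^{C\ell}(1+|t|)^{-6}$. Since $f*\mathsf k$ is even, we may replace $U$ by $\sqrt{2m}+Z$. The convolution of $\mathsf k$ with the normal density is the density of $W/\sqrt\ell$.

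(b) With $s=\sqrt{2m\ell}$,
$$
\sqrt{m/\ell}\,R_\xi=\frac{\sqrt2\,s}{1+(s+\xi)^2},\qquad
mR_\xi-1=-\frac{1+2s\xi+\xi^2}{1+(s+\xi)^2}.
$$
Apply the inequality $1+s^2\le2(1+\xi^2)\{1+(s+\xi)^2\}$.

(c) Define
$$
\zeta(s)=\left\{\frac{\sin(\sqrt\ell s/j)}{\sqrt\ell s/j}\right\}^2,\qquad
S(s)=\Pr\{\operatorname{Bin}(2j,1-\zeta(s))\ge j\}.
$$
The function $S$ is even, takes values in $[0,1]$, and is a polynomial of degree at most $2j$ in $\zeta$. Its spectrum therefore lies in $[-4\sqrt\ell,4\sqrt\ell]$.

Fix a smooth even function $\chi$ that equals one on $[-4,4]$ and vanishes outside $[-5,5]$. Let $\widetilde{\mathsf k}$ have transform $\chi(t/\sqrt\ell)e^{t^2/2}$, and put
$$
\mathsf a_j(N)=E[(S*\widetilde{\mathsf k})(U)\mid N].
$$
As in (a), $|\mathsf a_j|\le e^{C\ell}$ and $E\mathsf a_j(N)=S(\sqrt{2m})$. Markov's inequality gives $1-S\le2\zeta$, which proves the stated expectation bound.

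Finally, $S(\sqrt{2m})=O(m^j)$ as $m\downarrow0$. The first $j$ coefficients of
$$
e^mS(\sqrt{2m})=\sum_{N\ge0}\mathsf a_j(N)\frac{m^N}{N!}
$$
must therefore vanish. ∎

### A.3 Error in one cell

Condition on the pilot, and let the four Poisson samples be uncapped. Put $q_*=p$ if $q<8$ and $q_*=8k$ otherwise, so that $q_*\le q$. The tuning parameters satisfy
$$
\rho\tau^{2-p}=(\beta/k)^2,\qquad \beta/k=\rho^{1-1/p}k^{1-2/p}\le C_pr. \tag{6}
$$
The inequality holds because $k\ge c_p\min\{\kappa,\rho^{-1/2}\}$ and $\rho\le1$.

**Lemma 3.** Fix an occupied cell. Put $m=n'\epsilon w_x$ and $\sigma=\max\{1,\sigma_{0x},\sigma_{1x}\}$. Let $\Delta,\Delta',\Delta''$ be the treated-minus-control mean differences of $Y,Y',Y''$. Then
$$
\bigl|E\widehat T_x-|\Delta|\bigr|\le C\frac\beta k\Bigl\{\sigma^{q_*}+\frac{\sigma^{q_*/2}}{\sqrt{\rho\ell m}}\Bigr\}, \tag{7}
$$
$$
\bigl\|\widehat T_x-|\Delta'|\bigr\|_p\le e^{C\ell}\beta\sigma^{q_*/2}\Bigl\{1+\frac1{\sqrt{\rho(1+m)}}\Bigr\}. \tag{8}
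$$

*Proof.* In each sample, the count of arm $a$ is Poisson with mean $m_a\ge m$. Write $\mu'_a$ for the mean of $Y'$ in that arm, and put $v=\sigma^p\tau^{2-p}$. In both arms $E(Y')^2\le v$. Also $|\Delta''|\le2\beta\sigma^p$.

Regard each arm of sample IV as an initial segment of an infinite independent sequence. Every $D_{j,h}$ is then defined and is independent of the weights $\widehat S_j$.

We use the inequality of von Bahr and Esseen [1965]: for independent centered variables and $1\le p\le2$,
$$
E\Bigl|\sum_h\xi_h\Bigr|^p\le2\sum_hE|\xi_h|^p. \tag{9}
$$

*1. Block products.* For fixed $j\in\mathcal J$, the $D_{j,h}$ are independent with mean $\Delta''$. Since $j\le\ell$ and $b_j\ge j\tau^p/\ell$, inequality (9) gives
$$
\|D_{j,h}\|_p\le2\beta\sigma^p+C\sigma b_j^{1/p-1}\le C\beta\sigma^p\ell/j .
$$
Put $\Pi_0=1$ and $\Pi_j=\sum_{h=0}^j\Omega_j^h|D_{j,1}\cdots D_{j,h}|/h!$. Independence yields
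$$
\|\Pi_j\|_p\le\sigma^{pj}\sum_{h\ge0}\frac{(C\ell)^h}{h!}=\sigma^{pj}e^{C\ell}. \tag{10}
$$

*2. Fluctuations.* For $t=(t_0,t_1)$, let $R_a^t=R(U_a-t_a)$, and define
$$
\widehat\Delta^t=R_1^t\sum_{y\in\mathbf Y'_1}y-R_0^t\sum_{y\in\mathbf Y'_0}y,\qquad
(Q^t)^2=\sum_a(R_a^t)^2\sum_{y\in\mathbf Y'_a}y^2 .
$$
By (3), $\widehat G(\omega)$ is the integral, against $\mathsf k(t_0)\mathsf k(t_1)\,dt$, of a quantity within $e^{C\ell}\min\{1,(\omega Q^t)^2\}$ of $e^{\mathrm i\omega\widehat\Delta^t}$. On $[0,\Omega_j]$ we have $|\widehat H_j|\le\Pi_j$. For fixed $t$, replacing that quantity by the exponential therefore changes the integral defining $\widehat g_j$ by at most $e^{C\ell}\Pi_jQ^t$.

After this replacement, expand $\widehat H_j$.

- The constant term gives $|\widehat\Delta^t|$ with error at most $C/\Omega_j$.
- The linear term contributes at most $C|D_{j,1}|$, because $\int_0^\Omega\omega^{-1}\sin(\omega y)\,d\omega$ is bounded uniformly in $y$ and $\Omega$.
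- A term of degree $h\ge2$ contributes at most $\Omega_j^{h-1}|D_{j,1}\cdots D_{j,h}|/h!$.

These errors total at most $C\beta\Pi_j$. Hence $\bigl|\widehat g_j-|\Delta'|\bigr|\le e^{C\ell}\Pi_j\Xi$, where
$$
\Xi=\iint\bigl(\beta+Q^t+|\widehat\Delta^t-\Delta'|\bigr)\,|\mathsf k(t_0)\mathsf k(t_1)|\,dt .
$$

To bound $\Xi$, write
$$
R_a^t\sum_{y\in\mathbf Y'_a} y-\mu'_a=R_a^t\Bigl(\sum_{y\in\mathbf Y'_a} y-m_a\mu'_a\Bigr)+(m_aR_a^t-1)\mu'_a .
$$
Both the variance of $\sum y$ and the expectation of $\sum y^2$ are at most $m_av$, and $|\mu_a'|\le\sqrt v$. Apply Lemma 2(b) with $|\xi|\le\sqrt\ell(|Z|+|t_a|)$, and then the kernel bound in Lemma 2(a). This gives
$$
\|\Xi\|_2\le e^{C\ell}\bigl\{\beta+\sqrt{v/(1+m)}\bigr\}.
$$

The variable $\Xi$ is independent of each $\Pi_j$. Moreover, $|\mathcal J|\le\ell$, $|\widehat S_j|\le e^{C\ell}$, and $\sqrt v\le\sigma^{p/2}\beta/\sqrt\rho$ by (6). For $j\in\{0\}\cup\mathcal J$ we have $pj+p/2\le q_*/2$. Combining these facts with (10) proves (8).

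The same expansion bounds the $\omega$-integrand by an integrable variable, since $R$ and $Y'$ are bounded. This justifies taking expectations under the integral below.

*3. Bias from moderate outcomes.* Let $G=E\widehat G$. For independent $W_0,W_1$ with density $\psi$, put
$$
R_a=R(\sqrt{2m_a}+W_a/\sqrt\ell),\qquad
\widetilde\Delta=m_1R_1\mu'_1-m_0R_0\mu'_0,\qquad
\delta=\sqrt{\frac v{1+m\ell}}.
$$
Lemma 2(a) gives $E\widehat G_a(\omega)=E\mathsf B(\omega R_a\mathbf Y'_a)$. Applying (4) conditionally on $R_a$, followed by Lemma 2(b), gives
$$
|G|\le1,\qquad |G(\omega)-Ee^{\mathrm i\omega\widetilde\Delta}|\le C\min\{1,\omega^2\delta^2\},\qquad E|\widetilde\Delta-\Delta'|\le C\delta .
$$
Define
$$
g(y)=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\{G(\omega)e^{\mathrm i\omega y}\}}{\omega^2}\,d\omega .
$$
The preceding bounds and (6) imply, for every real $y$,
$$
\bigl|g(y)-|\Delta'+y|\bigr|\le C\delta\le C\frac\beta k\frac{\sigma^{p/2}}{\sqrt{\rho\ell m}}. \tag{11}
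$$

Write $g_j=E\widehat g_j$. Truncating the frequency integral gives $|g_0-g(0)|\le C\beta$. If $q<8$, then $k=1$ and $\widehat T_x=\widehat g_0$. In that case (7) follows from (11) and $|\Delta''|\le2\beta\sigma^p$.

*4. Bias from large outcomes.* Suppose that $q\ge8$. For $j\in\mathcal J$, $E\widehat H_j$ is the degree-$j$ Taylor polynomial of $e^{\mathrm i\omega\Delta''}$. On $[0,\Omega_j]$ its error is at most
$$
\frac{|\omega\Delta''|^{j+1}}{(j+1)!}\le(\omega/\Omega_j)^{j+1}\sigma^{p(j+1)}.
$$
Since $|G|\le1$ and $p(j+1)\le q_*/2$, we obtain
$$
|g_j-g(\Delta'')|\le C\beta\sigma^{q_*/2}/j. \tag{12}
$$
Thus $|g_j-g_{j/2}|\le C\beta\sigma^{q_*/2}/j$ for $j\ge2$. By (11), $|g_1-g_0|\le C(\beta\sigma^{q_*/2}+\delta)$.

Put $S_j=E\widehat S_j$ and $\alpha=2/(k\sqrt{\rho\ell m})$. Then
$$
0\le1-S_j\le\min\{1,j^2\alpha^2\}.
$$
For $b_j=1$, this follows from Lemma 2(c) and $\rho k^2\le1$. For $b_j\ge2$, it follows from
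$$
\Pr(N_a<jb_j)\le jb_jE(N_a+1)^{-1}\le\frac{2j^2\tau^p}{\ell m}.
$$
By independence and telescoping,
$$
E\widehat T_x=g_k-\sum_{j\in\mathcal J}(1-S_j)(g_j-g_{\lfloor j/2\rfloor}).
$$
A sum over powers of two satisfies $\sum_jj^{-1}\min\{1,j^2\alpha^2\}\le C\alpha$. Together with (11) and (12), this proves (7). ∎

## B Moment-matched priors with controlled tails

The next theorem places two priors near an intensity $z_0$, which may be far below the endpoint of their support. Their first $k$ moments remain on the scale $z_0$, while the relative separation loses only a factor $k$.

**Theorem 3 (Separation under higher-moment constraints).** Suppose that

- **(Degrees.)** $K$ and $k$ are integers with $2\le k\le K/2$;
- **(Support.)** $M>0$ and $z_0:=M\sin^2\{\pi k/(2K)\}\le1$;
- **(Overlap.)** $0\le\epsilon\le1/2$.

Put $\phi(z)=(1+2\epsilon z)(z-z_0)_+/(1+z)$. There are probability measures $\nu_0,\nu_1$ on $[0,M]$ whose moments agree through order $K$ and which satisfy
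$$
\int(1+z)(z/z_0)^s\,d\nu_i\le\pi^{2s}\qquad(0<s\le k,\ i=0,1), \tag{13}
$$
$$
\Bigl|\int\phi\,d(\nu_1-\nu_0)\Bigr|\ge c\,z_0/k. \tag{14}
$$

*Proof.* *1. The kernel.* Put $\vartheta=\pi k/K\le\pi/2$ and $N=\lceil K/k\rceil$. Define
$$
z(u)=M\sin^2\frac{\vartheta+u}2,\qquad
\mathsf s_j(u)=\frac{\sin(ju/2)}{j\sin(u/2)},\qquad
J(u)=K\,\mathsf s_K(u)^8\,\mathsf s_N(u)^{2k}.
$$
Since $\mathsf s_j^2$ is a trigonometric polynomial of degree $j-1$, the degree of $J$ is at most $5K-4$. Also $J(0)=K$.

For $|u|\le\pi$, elementary sine bounds give
$$
|\mathsf s_j(u)|\le\min\Bigl\{1,\frac{\pi}{j|u|}\Bigr\},\qquad \frac{z(u)}{z_0}\le\frac{\pi^2}4\Bigl(1+\frac{|u|}{\vartheta}\Bigr)^2.
$$
We also have $N\vartheta\ge\pi$ and $z(u)-z_0=M\sin(\vartheta+u/2)\sin(u/2)$. Consequently,
$$
z\,\mathsf s_N^2\le\pi^2z_0,\qquad 1+z\le C(1+K|u|)^2,\qquad |z-z_0|\le C\frac{z_0}k(1+K|u|)^2. \tag{15}
$$
Moreover,
$$
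\int_{-\pi}^\pi(1+K|u|)^4K\mathsf s_K^8\,du\le C. \tag{16}
$$
Fix a universal $C_1$ with $\int_{-\pi}^\pi(1+z)^2K\mathsf s_K^8\,du\le C_1$.

*2. The priors.* For a universal integer $A\ge6$ chosen below, set
$$
f(u)=C_1^{-1}\{1+z(u)\}J(u)\cos(AKu).
$$
For $0\le j\le K$, the trigonometric polynomial $z^j(1+z)J$ has degree below $AK$. Hence $\int_{-\pi}^\pi z^jf\,du=0$.

The images of $f_+\,du$ and $f_-\,du$ under $z$ thus have equal moments through order $K$, and their common mass is at most one. Add the same atom at zero to make them probability measures $\nu_1$ and $\nu_0$. For $s\le k$, (15) gives $(z/z_0)^s\mathsf s_N^{2k}\le\pi^{2s}$. This proves (13).

*3. Separation.* Put $u_1=2\pi-2\vartheta$ and $h=(1+2\epsilon z)(z-z_0)J$. Modulo $2\pi$, the set where $z(u)\ge z_0$ is $[0,u_1]$. Therefore
$$
C_1\int\phi\,d(\nu_1-\nu_0)=\int_0^{u_1}h(u)\cos(AKu)\,du .
$$
We have $h(0)=0$. The kernel $J$ vanishes to order at least eight at $u_1$, since $\sin(Ku_1/2)=0$ and $\sin(u_1/2)\ne0$. Three integrations by parts turn the last integral into
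$$
-\frac{h'(0)}{(AK)^2}+\frac1{(AK)^3}\int_0^{u_1}h'''(u)\sin(AKu)\,du .
$$
The first term is controlled by
$$
h'(0)\ge Kz_0\cot(\vartheta/2)\ge \frac{K^2z_0}{\pi k}.
$$

For the second, recall Bernstein's inequality: a trigonometric polynomial $t$ of degree at most $D$ satisfies $\|t'\|_1\le D\|t\|_1$ over a period. The degree of $h$ is at most $5K$, and (15)–(16) give $\|h\|_1\le Cz_0/k$. Hence $\|h'''\|_1\le CK^3z_0/k$.

The integral therefore has absolute value at least
$$
\frac{z_0}k\left(\frac1{\pi A^2}-\frac C{A^3}\right).
$$
A sufficiently large universal $A$ gives (14). ∎

## C Statistical lower bound

We use Theorem 3 with the following parameters. The symbols $k$ and $\tau$ are chosen anew for the lower bound:
$$
K=2\lceil4L\rceil,\quad k=\min\{\lceil q\rceil,K/2\},\quad
\lambda=\frac{100n\epsilon}{d},\quad M=\frac K{8e\lambda}.
$$
Then $k\ge2$, $\kappa\le k\le5\kappa$, and
$$
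c\rho\kappa^2\le z_0\le C\rho\kappa^2. \tag{17}
$$

**Definition 2 (Laws with rare large outcomes).** Suppose that $z_0\le1$. Put
$$
\tau=(200z_0)^{-1/p},\qquad y_0=\frac{\tau z_0}{1+z_0}\le1.
$$
For $\mathbf z\in[0,M]^d$, let $P_{\mathbf z}$ give the atoms
$$
(x,1,\tau),\qquad(x,1,0),\qquad(x,0,y_0)
$$
probabilities proportional to the weights $\epsilon z_x$, $\epsilon$ and $1-\epsilon+\epsilon z_x$, respectively. Under prior $i\in\{0,1\}$, the $z_x$ are independent with law $\nu_i$.

**Lemma 4.** There is a universal $d_0$ with the following property. If $d\ge d_0$ and $z_0\le1$, there are numbers $t_0,t_1$ with $\Gamma:=|t_1-t_0|\ge c\tau z_0/k$ such that:

(a) under either prior, $P_{\mathbf z}\in\mathcal D^{p,q}_{d,\epsilon}$ with probability at least $19/20$;

(b) under prior $i$, $|\Psi(P_{\mathbf z})-t_i|\le\Gamma/4$ with probability at least $19/20$;

(c) the two mixtures of $P_{\mathbf z}^{\otimes n}$ have total variation distance at most $1/10$.

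*Proof.* (a) The propensity is $\epsilon(1+z_x)/(1+2\epsilon z_x)$, which lies in $[\epsilon,1/2]$. Also
$$
w_x\le\frac{1+z_x}{d},\qquad \sigma_{0x}=y_0\le1,\qquad \sigma_{1x}^p\le \frac{z_x}{200z_0}.
$$
If $k=K/2$, then $M=2z_0$, so $\sigma_{1x}\le1$ in every cell. Otherwise $1\le q/p\le k$, and (13) gives
$$
E\sum_xw_x\sigma_{1x}^q\le(\pi^2/200)^{q/p}<1/20.
$$
Markov's inequality proves (a).

(b) Direct calculation gives
$$
\Psi(P_{\mathbf z})=y_0+\frac\tau{1+z_0}\cdot\frac{d^{-1}\sum_x\phi(z_x)}{d^{-1}\sum_x(1+2\epsilon z_x)}.
$$
Define $t_i$ by replacing both averages with their expectations under prior $i$. The expected denominators agree and lie in $[1,1+\pi^2]$. Thus (14) gives $\Gamma\ge c\tau z_0/k$.

We have $0\le\phi(z)\le z$ and $\int z^2\,d\nu_i\le\pi^4z_0^2$. Both averages therefore have variance at most $Cz_0^2/d$. The denominator is at least one, and the expected numerator is at most $\pi^2$. It follows that
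$$
E_i\{\Psi(P_{\mathbf z})-t_i\}^2\le C\tau^2z_0^2/d .
$$
By Chebyshev's inequality, the failure probability in (b) is at most $Ck^2/d\le CL^2/d$. This is at most $1/20$ for $d\ge d_0$.

(c) Consider independent Poisson atom counts whose means are $\lambda/\epsilon$ times the weights in Definition 2. They can be generated from one $\operatorname{Pois}(2\lambda z_x)$ count per cell without knowing $\mathbf z$. Split that count by fair coins between the first and third atoms, and add independent counts with the fixed baseline means.

The intensity $\theta=2\lambda z$ is at most $B=K/(4e)$. Expand $e^{-\theta}$ in each Poisson probability and use moment matching. The total variation distance between the one-cell mixtures is then at most
$$
\sum_{j+h>K}\frac{B^{j+h}}{j!\,h!}=\sum_{s>K}\frac{(2B)^s}{s!}\le2^{-K}.
$$
For all cells together it is at most $d2^{-K}\le2^{-8}$.

Given $\mathbf z$, the total count has mean at least $100n$. By Chebyshev's inequality, it falls below $n$ with probability at most $1/98$. When it does not, randomly ordering the records and retaining the first $n$ produces a sample from $P_{\mathbf z}^{\otimes n}$. The distance in (c) is therefore at most $2^{-8}+2/98<1/10$. ∎

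**Theorem 4 (Lower bound).** For all parameters in Theorem 1, $\mathfrak R^{p,q}_{n,d,\epsilon}\ge c\,r^2$.

## D Proofs of the main results

*Proof of Theorem 1.* Combine Theorems 2 and 4. ∎

*Proof of Corollary 1.* Since $\kappa\ge1$,
$$
\min\{1,\rho\}^{1/2}\le r\le2\min\{1,\rho\}^{1-1/p}. \tag{18}
$$
This proves part 1.

The ratio of the second summand in (1) to the first is $(\rho\kappa^2)^{1/2-1/p}$. It equals one for $p=2$. For $p<2$, it is bounded exactly when $\rho\kappa^2$ is bounded away from zero. Along a subsequence with $\rho\kappa^2\to0$, we also have $\rho\to0$, so $r/\rho^{1/2}\to\infty$. This proves part 2.

For $0<t<1$, both summands in (1) are at most $t$ exactly when
$$
\rho^{-1}\ge t^{-2}\max\{1,(t\kappa)^{-(2-p)/(p-1)}\}.
$$
Taking $t$ to be suitable constant multiples of $\eta$ proves part 3. ∎

*Proof of Theorem 2.* *1. Reductions.* We always have $\rho\ge2/n$. If $\rho>1$ or $n<20$, then $r\ge c$ and the zero estimator suffices. Otherwise $n\ge2d/L\ge\sqrt d$.

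It is enough to bound the mean absolute error of one estimate of $\Lambda$ by $C_pr$. The same bound, with a larger constant, then holds for each estimate of $\Psi$. The median of five independent estimates has error above $t$ with probability at most $10(C_pr/t)^3$, so its mean squared error is at most $C_pr^2$. Conditional averaging does not increase this risk.

After the pilot, at least $n/10$ records remain, and the four Poisson sizes have total mean $n/25$. Chebyshev's inequality bounds the probability of running out of records by $C/n\le Cr$. Both the estimate and $\Lambda$ lie in $[0,2]$. We may therefore analyze the unprojected statistic with uncapped samples.

*2. Cell refinement.* Refinement preserves $\Lambda$ and Assumptions 2 and 3, and leaves at most $2d$ cells. With $\sigma_x=\max\{1,\sigma_{0x},\sigma_{1x}\}$,
$$
\sum_xw_x\sigma_x^{q_*}\le3. \tag{19}
$$
If $N\sim\operatorname{Bin}(n_1,w)$, then $E\{w/(N+1)\}\le1/(n_1+1)\le20/\sqrt d$. Jensen's inequality consequently gives
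$$
E_{\rm pilot}\sum_xw_x^p\sigma_x^{q_*}\le Cd^{(1-p)/2}, \tag{20}
$$
where the sum is over refined cells.

*3. Bias and cell weights.* Condition on the pilot, and put $\xi_x=\widehat w_x(\widehat T_x-|\Delta'_x|)$. The estimation error equals
$$
\sum_xw_x(E\widehat T_x-|\Delta_x|)+\sum_x(\widehat w_x-w_x)|\Delta'_x|+\sum_x(\xi_x-E\xi_x). \tag{21}
$$

We have $\rho n'\epsilon=d/(100L)$, so $\rho\ell m\ge c_pdw_x$ in Lemma 3. By (7), (19) and Cauchy–Schwarz, the first sum has absolute value at most
$$
C_p\frac\beta k\Bigl\{3+d^{-1/2}\sum_x(w_x\sigma_x^{q_*})^{1/2}\Bigr\}\le C_p\frac\beta k.
$$

The second sum is centered, with variance
$$
\frac1{n'}\sum_xw_x(\Delta'_x)^2\le \frac{C\tau^{2-p}}{n}\le C\rho\tau^{2-p}=C(\beta/k)^2.
$$

*4. Fluctuations.* The $\xi_x$ are independent, and $\widehat w_x$ is independent of $\widehat T_x$. Poisson moments give
$$
E\widehat w_x^p\le w_x^p+w_x(n')^{1-p},\qquad
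\frac{E\widehat w_x^2}{1+n'\epsilon w_x}\le\frac{w_x}{n'\epsilon}.
$$
Together with (8), these imply
$$
\sum_xE|\xi_x|^p\le e^{C\ell}\beta^p\left[\sum_x\{w_x^p+w_x(n')^{1-p}\}\sigma_x^{q_*}+\sum_x\Bigl(\frac{Lw_x\sigma_x^{q_*}}d\Bigr)^{p/2}\right].
$$
By (19) and (20), the first sum in brackets has pilot expectation at most $Cd^{(1-p)/2}$. By Hölder's inequality, the second is at most $CL^{p/2}d^{1-p}$.

Inequality (9) now bounds the mean absolute value of the last sum in (21) by
$$
e^{C\ell}\beta L^{1/2}d^{-(p-1)/(2p)}\le\frac\beta k\,e^{C\ell}L^{3/2}d^{-(p-1)/(2p)}.
$$
The constant in the exponent is universal. Choose $\gamma_p$ small enough that $e^{C\ell}\le C_pd^{(p-1)/(4p)}$. The last display is then at most $C_p\beta/k$.

All three sums in (21) thus have mean absolute value at most $C_p\beta/k$, and (6) completes the proof. ∎

*Proof of Theorem 4.* *1. Bounded alphabets.* Suppose that $d<d_0$, and put $\alpha=\min\{1,1/(2n\epsilon)\}$. Use one occupied cell, propensity $\epsilon$ and control outcome zero. Under one law the treated outcome is zero. Under the other it equals $\alpha^{-1/p}$ with probability $\alpha$ and is zero otherwise.

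Both laws are admissible. Their $n$-fold products have total variation distance at most $n\epsilon\alpha\le1/2$, and their values differ by $\alpha^{1-1/p}$. The two-point inequality gives risk at least $c\alpha^{2-2/p}$. Since $\rho\le d_0/(n\epsilon)$, inequality (18) shows that this is at least $cr^2$.

*2. The range of the binary rate.* If $z_0>1$, then $\rho\kappa^2\ge c$ by (17). Hence $r^2\le C\min\{1,\rho\}$. The claim follows from [S, Theorem 5], because our class contains the binary-outcome class.

*3. The heavy-tailed range.* Suppose that $d\ge d_0$ and $z_0\le1$. Given any estimator, test between the priors of Lemma 4 by choosing the nearer of $t_0$ and $t_1$. By part (c), the two error probabilities sum to at least $9/10$.

Removing the exceptional events in parts (a) and (b) under both priors leaves a sum of at least $7/10$. On each remaining error event, the law is admissible and the estimation error is at least $\Gamma/4$. Thus
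$$
2\mathfrak R^{p,q}_{n,d,\epsilon}\ge\frac7{10}\left(\frac\Gamma4\right)^2.
$$
Finally, (17) gives
$$
\Gamma\ge c\,\frac{z_0^{1-1/p}}{k}\ge c\,\rho^{1-1/p}\kappa^{1-2/p}.
$$
Since $\rho\kappa^2\le C$ in this range, the right side is at least $cr$. ∎

## References

[S] The source paper: manuscript on the minimax risk for the optimal treatment value with categorical covariates, binary outcomes and shrinking overlap.

Archive (2026). Fixed-overlap rate for the same target, Theorem 3, as cited in [S].

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

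Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64.

Koch, B., Chou, W., Bibaut, A. and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Kothari, R. and O'Donnell, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

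Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
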